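# Exact Interpretation of Piecewise Linear Models in Arbitrarily Small Regions: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `OpenAPI` method of Cong, Chu, Wang, Hu and Pei computes the exact decision features of a piecewise linear classifier from its predictions. It halves a perturbation distance until a linear system becomes solvable, so its cost grows without bound as an instance approaches the boundary of its linear region. We ask whether this dependence is necessary. For ReLU networks it is not, because the residual of a failed test tells us how far to shrink. Consider a network with $d$ inputs, hidden widths $n_1,\dots,n_L\ge4$ and $n$ hidden neurons. If the weights are bounded, the optimal worst-case number of rounds of queries is exactly $\lfloor n_1/2\rfloor+n_2+\dots+n_L+1$, and $2(d+n)+1$ queries suffice. If only the decision features are bounded, the optimum is still finite, but it has the order of the number of parameters beyond the input weights. If neither is bounded, no finite number of rounds suffices. The results concern exact real arithmetic, and the lower bounds hold for randomized methods with arbitrarily many queries per round.

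## I. Introduction

A classifier offered through an API reveals its predictions and conceals its parameters. For a piecewise linear model (PLM), the prediction on an instance is explained by the linear classifier that operates around that instance. Cong *et al.* [1] showed that the **decision features** of this classifier can be recovered exactly. Their method, `OpenAPI`, samples $d+1$ points near the instance and forms an overdetermined linear system. When the system is unsolvable, it halves the sampling radius and repeats.

The running time in [1] contains the number $T$ of repetitions, which is not bounded in terms of the model's size. As Cong *et al.* stress, an instance can be arbitrarily close to the boundary of its region, and a network can have exponentially many regions.

*Can the cost of an exact interpretation be bounded by the architecture alone, however small the region is?*

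We answer this question for ReLU networks. Denote by $n_1,\dots,n_L\ge4$ the hidden widths, by $n$ their sum, and by $E=\sum_{\ell<L}n_\ell n_{\ell+1}$ the number of weights between hidden layers. The optimal worst-case costs are as follows.

| What is bounded | Rounds | Queries |
|---|---|---|
| The weights | exactly $\lfloor n_1/2\rfloor+n_2+\dots+n_L+1$ | $\Theta(d+n)$ |
| Only the decision features | $\Theta(E+n)$ | $\Theta(d+E+n)$ |
| Neither | unbounded | unbounded |

The costs do not depend on the numerical value of the bound. All upper bounds come from one method, `GapJump`, which uses the amount by which a test fails. With bounded weights, each failure permanently removes the influence of one neuron. With bounded decision features, a long run of failures would contradict an algebraic relation among the linear pieces. One version of the method, which squares the residual, needs no knowledge of the architecture or of any bound.

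For the 784-256-128-100-10 network of [1], `GapJump` never needs more than 2,537 exact queries, given any bound on the weights. The average iteration counts that [1] reports for this network, in floating point, correspond to more than 8,000 queries.

Section II discusses earlier work, and Section III states the problem. Section IV presents `GapJump`, Section V proves the lower bounds, and Section VI concludes.

## II. Related Works

Three groups of results are relevant.

First, the **local perturbation methods** probe a model near an instance. `LIME` [2] and `ZOO` [3] use a preset distance and return approximations. `OpenAPI` [1] is exact and is the closest work to ours. Our test is a one-dimensional form of its overdetermined system. `OpenAPI`, however, uses only whether the test fails. Its query bound is $O(d\log(1/\delta))$ at a small distance $\delta$ from the boundary.

Second, the **model extraction methods** [4]–[7] compute local linear maps as a subroutine. Carlini *et al.* [5] extrapolate two linear pieces to locate a breakpoint. Chen *et al.* [6] implement a gradient oracle from a priori precision estimates. Daniely and Granot [7] use $d+1$ queries in a ball on which the network is known to be affine, and their extraction bounds contain $\log(1/\delta)$ for a general position parameter $\delta$. Recently, Kim and Kim [8, Lemma F.1] recovered a univariate piecewise linear function with a known number of breakpoints by refining a grid finitely many times, and Abad *et al.* [9] adapted the probing interval by a consistency check. To our knowledge, no earlier method has a query bound for arbitrary real parameters that is independent of the sizes of the regions.

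Last, several **proof techniques** come from other areas. Radzik's strongly polynomial analysis of Newton's method [10] uses a lemma of Goemans: a sequence of positive $\{0,\pm1\}$-combinations of $P$ fixed reals, each at most half of its predecessor, has length $O(P\log P)$. Our Lemma 3 is a counterpart for polynomials. It can also be viewed as an effective form of Abhyankar's bound on the rank of a valuation by a transcendence degree [11], and it uses the classical auxiliary polynomial argument [12]. Revealing one linear piece per round is a standard lower bound strategy [13]. Producing quadratically many breakpoints with two layers, as in Lemma 5(b), follows an idea of Daubechies *et al.* [14].

## III. Problem Definition

The API maps $\mathbf x\in\mathbb R^d$ to the softmax $\mathbf y(\mathbf x)$ of $C\ge2$ piecewise linear logits. For the class $c$ to be interpreted, define the **score**
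$$f(\mathbf x)=\frac1{C-1}\sum_{c'=1}^{C}\ln\frac{\mathbf y_c(\mathbf x)}{\mathbf y_{c'}(\mathbf x)}.$$
One query gives one value of $f$. The decision features $D_c$ of an instance $\mathbf x^0$, as defined in [1], are exactly $\nabla f(\mathbf x^0)$. In our lower bounds, class $c$ has logit $f$ and all other classes have logit $0$, so a query gives nothing more.

A **piece** of $f$ is an affine function $\pi$ that agrees with $f$ on a nonempty open set. Its **gap** is $\pi(\mathbf x^0)-f(\mathbf x^0)$. There are finitely many pieces, and a continuous $f$ agrees with one of them at every point.

The instance $\mathbf x^0$ is **regular** if $f$ equals one piece near $\mathbf x^0$ and all other pieces have nonzero gaps. This fails only on finitely many hyperplanes. Thus an instance drawn from a density, as in [1], is regular with probability 1. Some such assumption is needed, since finitely many queries cannot distinguish the zero function from a sufficiently narrow zigzag through the origin.

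Fix a fully connected ReLU architecture with hidden widths $n_1,\dots,n_L$ and an affine output layer. Write $t_+=\max(t,0)$ and
$$M=\lfloor n_1/2\rfloor+n_2+\dots+n_L.$$
For $B,\Lambda\ge1$, we consider two classes of networks with this architecture. Biases are unrestricted in both.

- In $\mathcal W_B$, every weight has absolute value at most $B$.
- In $\mathcal L_\Lambda$, the weights are arbitrary, but $\|\nabla\pi\|_\infty\le\Lambda$ for every piece $\pi$ of $f$.

**Definition 1.** A *method* receives $\mathbf x^0$ and works in *rounds*. In each round it submits finitely many queries, chosen measurably from its random coins and earlier answers, and receives exact answers. It is *exact* on a class if it returns $D_c$ with probability 1 for every model in the class and every regular instance. Denote by $R(\cdot)$ the least worst-case number of rounds of an exact method on a class, and by $Q(\cdot)$ the least worst-case number of queries.

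## IV. Interpretation Methods

We first show what the residual of a test measures, and explain why a method that ignores it can be delayed indefinitely. We then introduce `GapJump` and analyze it on the two classes. Throughout this section, $f$ is continuous and $\mathbf x^0$ is regular. The widths are arbitrary.

### A. The Residual of a Probe

Denote by $\mathbf u_1,\dots,\mathbf u_d$ the coordinate vectors. For $\mathbf v=\pm\mathbf u_i$, put $\phi(\tau)=f(\mathbf x^0+\tau\mathbf v)-f(\mathbf x^0)$. A **probe** in direction $\mathbf v$ at radius $r$ draws $s\in[r/4,r/2]$ and $t\in[3r/4,r]$ independently and uniformly. It uses two queries to compute
$$q=\frac{\phi(t)-\phi(s)}{t-s},\qquad e=\frac{t\phi(s)-s\phi(t)}{t-s}.$$
These are the slope and the intercept of the secant. We call $e$ the **residual**.

**Lemma 1.**
*(a) With probability 1, if $e=0$ then $q=D_c^\top\mathbf v$.*
*(b) On some nondegenerate subinterval of $[s,t]$ we have $\phi(\tau)=a\tau+g$, where $g$ is the gap of a piece and $|g|\ge|e|$. If all pieces satisfy $\|\nabla\pi\|_\infty\le\Lambda$, then $|g|\le2\Lambda r$.*

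*Proof.* (a) For some two pieces with gaps $g,g'$ and slopes $a,a'$ along $\mathbf v$, we have $\phi(s)=as+g$ and $\phi(t)=a't+g'$. Hence
$$(t-s)e=(a-a')st+gt-g's.$$
Unless $g=g'=0$, the right side is a nonzero polynomial in $(s,t)$ and vanishes with probability 0. There are finitely many pairs of pieces. If $g=g'=0$, regularity shows that both pieces are the piece at $\mathbf x^0$.

(b) Away from the breakpoints, put $g(\tau)=\phi(\tau)-\tau\phi'(\tau)$. This is a step function whose values are gaps. Since $(\phi(\tau)/\tau)'=-g(\tau)/\tau^2$,
$$e=\frac{\int_s^t g(\tau)\tau^{-2}\,d\tau}{\int_s^t\tau^{-2}\,d\tau}.$$
So $e$ is a weighted average of these gaps, and one of them has absolute value at least $|e|$. Finally, $|g(\tau)|\le|\phi(\tau)|+\tau|\phi'(\tau)|\le2\Lambda r$. ∎

### B. A Naive Method

A naive way to accelerate `OpenAPI` is to replace halving by a faster schedule $r_1>r_2>\cdots$. This weakens the dependence on the size of the region, but cannot remove it. Consider
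$$f(\mathbf x)=(x_1-\delta)_++(-x_1-\delta)_+,\qquad \mathbf x^0=\mathbf 0.$$
For any $T$, choose $\delta<r_T/4$. Every probe along $\pm\mathbf u_1$ at the first $T$ radii then has a nonzero residual.

That residual, however, equals $-\delta$. The first failure has already disclosed the size of the region.

### C. The `GapJump` Method

`GapJump` chooses the next radius by a **shrinking rule** $S(r,e)>0$ that depends on the residual.

> **Algorithm 1:** `GapJump`
>
> **Input:** the API, a class $c$, an instance $\mathbf x^0$, an initial radius $r$ and a rule $S$.
> **Output:** the decision features $D_c^*$.
>
> Set $I\leftarrow\{1,\dots,d\}$. The point $\mathbf x^0$ is queried together with the first probes. While $I\ne\emptyset$, perform the following round.
>
> 1. In *parallel mode*, probe $\mathbf u_i$ and $-\mathbf u_i$ at radius $r$ for all $i\in I$. In *sequential mode*, probe $\mathbf u_i$ at radius $r$ for one $i\in I$.
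> 2. For each probe in a direction $\pm\mathbf u_i$ with residual $0$, set the $i$-th entry of $D_c^*$ to $\pm q$ and remove $i$ from $I$.
> 3. If some residual is nonzero, the round **fails**. In that case let $e$ be the smallest nonzero absolute residual, and set $r\leftarrow S(r,e)$.

By Lemma 1(a), every entry returned is correct with probability 1. If at most $F$ rounds fail, the parallel mode uses at most $F+1$ rounds, and the sequential mode uses at most $2(d+F)+1$ queries. It remains to bound $F$.

### D. Networks with Bounded Weights

Denote by $z_i(\mathbf x)$ the input of hidden neuron $i$. The **pattern** at $\mathbf x$ is the vector $A\in\{0,1\}^n$ with $A_i=1$ exactly when $z_i(\mathbf x)>0$. Denote by $A^0$ the pattern at $\mathbf x^0$. For any $A$, denote by $f_A$ the affine function obtained by replacing the activation of each neuron $i$ with multiplication by $A_i$. Let $\beta_i^A$ be the derivative of the score with respect to the output of neuron $i$ in this modified network.

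**Lemma 2.** $f_A(\mathbf x^0)-f(\mathbf x^0)=\sum_i\beta_i^A\,(A_i-A_i^0)\,z_i(\mathbf x^0)$.

*Proof.* Let $G_\ell$ be the score at $\mathbf x^0$ when layers $1,\dots,\ell$ use $A^0$ and the later layers use $A$. Then $G_0=f_A(\mathbf x^0)$ and $G_L=f(\mathbf x^0)$. In both $G_{\ell-1}$ and $G_\ell$, each neuron $i$ of layer $\ell$ receives $z_i(\mathbf x^0)$, and the later layers apply the same affine map. So $G_{\ell-1}-G_\ell$ is the part of the claimed sum that belongs to layer $\ell$. Sum over $\ell$. ∎

**Theorem 1.** *Let $K=4LB^{L+1}n_1\cdots n_L$, and suppose $S(r,e)\le\min(r,e/K)$. On $\mathcal W_B$, at most $n$ rounds of `GapJump` fail, and the parallel mode ends within $M+1$ rounds.*

*Proof.* For a neuron $i$ in layer $\ell$, put
$$\alpha_i=B^\ell n_1\cdots n_{\ell-1},\qquad \beta_i=2B^{L-\ell+1}n_{\ell+1}\cdots n_L,\qquad \rho_i=|z_i(\mathbf x^0)|/\alpha_i.$$
The function $z_i$ is $\alpha_i$-Lipschitz along every coordinate direction. The output weights of $f$ are averages of differences of logit weights, so they are at most $2B$ in absolute value, and $|\beta_i^A|\le\beta_i$. Moreover, $\sum_i\alpha_i\beta_i=K/2$.

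Consider a probe at radius $r$ with residual $e\ne0$. Shrink the interval of Lemma 1(b) so that the pattern $A$ is constant on it. Then $g=f_A(\mathbf x^0)-f(\mathbf x^0)$. Call neuron $i$ *flipped* if $A_i\neq A_i^0$. The input of a flipped neuron vanishes somewhere on the ray within distance $r$ of $\mathbf x^0$, so $\rho_i\le r$. By Lemma 2,
$$|e|\le|g|\le\sum_{i\text{ flipped}}\alpha_i\beta_i\rho_i\le\frac K2\max_{i\text{ flipped}}\rho_i.$$
Thus some flipped neuron satisfies $|e|/K<\rho_i\le r$. We charge the probe to this neuron.

After the round, the radius is smaller than $\rho_i$, and it never increases. Hence no neuron is charged in two different rounds, and at most $n$ rounds fail.

In parallel mode, every round except the last contains two opposite probes with nonzero residuals. They cannot both be charged to the same first-layer neuron. Indeed, the input of such a neuron is affine and is nonzero at $\mathbf x^0$, so it cannot flip on both sides. Each of these rounds therefore charges two first-layer neurons or at least one deeper neuron. There are at most $M$ such rounds. ∎

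### E. Networks with Bounded Decision Features

In $\mathcal L_\Lambda$, huge weights may cancel, and the same neuron may flip at many different scales. We therefore count the scales at which gaps can occur.

We use Siegel's lemma [12, Lemma 2.9.1]. It states that $m$ homogeneous linear equations in $U>m$ unknowns, with integer coefficients of absolute value at most $Z\ge1$, have a nonzero integer solution with entries at most $(UZ)^{m/(U-m)}$ in absolute value.

The **length** of a polynomial is the sum of the absolute values of its coefficients. Given positive integers $P$ and $\Delta$, call a pair of integers $N\ge2$, $k\ge1$ **admissible** if
$$N^k\ge2\binom{P+k(N-1)\Delta}{P}.$$

**Lemma 3.** *Let $(N,k)$ be admissible. Let $p_1,\dots,p_k$ be integer polynomials in $P$ variables, of degree at most $\Delta$ and length at most $H$. Suppose that, at some $\theta\in\mathbb R^P$, the numbers $g_i=|p_i(\theta)|$ are positive and satisfy $g_{i+1}\le\Gamma g_i^N$, where $\Gamma\ge1$. Then*
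$$g_1\ge(\Gamma N^2H^N)^{-k}.$$

*Proof.* We may assume $\Gamma g_1\le1$, since otherwise the claim is immediate. By induction, $g_i\le g_1\le1$ for all $i$.

For $\mu\in\{0,\dots,N-1\}^k$, write $p^\mu=\prod_ip_i^{\mu_i}$ and $g^\mu=\prod_ig_i^{\mu_i}$. Each $p^\mu$ has degree at most $k(N-1)\Delta$ and length at most $H^{kN}$. The polynomial identity
$$\sum_\mu c_\mu p^\mu=0\tag{1}$$
is a system in $N^k$ unknowns $c_\mu$. By admissibility, it has at most $N^k/2$ equations. Siegel's lemma gives a nonzero integer solution with $|c_\mu|\le N^kH^{kN}$.

Order the exponent vectors by their last differing coordinate, and let $\mu$ be the least one with $c_\mu\ne0$. Take any other $\nu$ with $c_\nu\ne0$. At the last index $j$ where they differ, $\nu_j>\mu_j$. Therefore
$$\frac{g^\nu}{g^\mu}\le g_j\prod_{i<j}g_i^{-(N-1)}\le\Gamma^{j-1}g_1,$$
where the second inequality follows by multiplying the bounds $g_{i+1}/g_i\le\Gamma g_i^{N-1}$ for $i<j$.

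Evaluate (1) at $\theta$ and divide by $g^\mu$. This gives
$$1\le|c_\mu|\le N^k\cdot N^kH^{kN}\cdot\Gamma^{k-1}g_1,$$
which implies the claim. ∎

The bound in Lemma 3 does not depend on $\theta$. This is what allows the weights to be arbitrary.

**Theorem 2.** *Suppose that all pieces of $f$ satisfy $\|\nabla\pi\|_\infty\le\Lambda$. Suppose also that, for one $\theta\in\mathbb R^P$, every gap is the value at $\theta$ of an integer polynomial of degree at most $\Delta$ and length at most $H$. Let $(N,k)$ be admissible, and run `GapJump` with $S(r,e)=\min(r,e)^N$ from a radius at most $1/2$. Then fewer than $k$ rounds fail at radii below*
$$r^*=(6\Lambda H)^{-kN}.$$

*Proof.* Suppose $k$ successive failures occur at radii $r^*>r_1>\dots>r_k$, with smallest nonzero absolute residuals $e_1,\dots,e_k$. Lemma 1(b) gives gaps whose absolute values satisfy $e_i\le g_i\le2\Lambda r_i$. Hence
$$g_{i+1}\le2\Lambda r_{i+1}\le2\Lambda e_i^N\le2\Lambda g_i^N.$$
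Apply Lemma 3 with $\Gamma=2\Lambda$. Since $N^2\le3^N$ and $k+1\le kN$,
$$r_1\ge\frac{g_1}{2\Lambda}\ge(2\Lambda)^{-k-1}(3H)^{-kN}\ge r^*,$$
a contradiction. ∎

**Corollary 1.**
*(a) With an initial radius and an exponent $N$ that depend only on $\Lambda$ and the architecture, at most $E+2n$ rounds fail on $\mathcal L_\Lambda$.*
*(b) With initial radius $1/2$ and $S(r,e)=\min(r,e)^2$, the number of failed rounds is at most $n+\lceil\log_2\log_2K\rceil$ on $\mathcal W_B$, and is $O\big((E+n)\log(L+1)+\log\log(4\Lambda)\big)$ on $\mathcal L_\Lambda$.*

*Proof.* Let $\theta$ list the first-layer values $z_i(\mathbf x^0)$, the other hidden biases, the weights between hidden layers and the output weights of $f$. Then $P=E+n+n_L\le E+2n$.

Every piece is some $f_A$, and its gap is $f_A(\mathbf x^0)-f_{A^0}(\mathbf x^0)$. The output bias cancels. What remains has one monomial, with coefficient $0$ or $\pm1$, for each path from a hidden neuron to the output. There are at most $\prod_\ell(1+n_\ell)\le2^n$ such paths. So Theorem 2 applies with $\Delta=L+1$ and $H=2^n$.

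(a) Take $k=P+1$ and $N=6(3\Delta)^P$. Using $\binom mP\le(3m/P)^P$ and $(1+1/P)^P\le3$,
$$2\binom{P+k(N-1)\Delta}{P}\le2\Big(\frac{3(P+1)N\Delta}{P}\Big)^P\le6(3N\Delta)^P=N^k.$$
The pair is admissible. If we start below $r^*$, at most $P$ rounds fail.

(b) After $t$ failures, the radius is at most $2^{-2^t}$. Once it is at most $1/K$, the rule satisfies the hypothesis of Theorem 1. This gives the first bound.

For the second, choose an integer $j=O(\log(L+1))$ with $2^j\ge6(1+j\Delta)$. The same binomial estimate shows that $N=2$, $k=jP$ is admissible. The radius is below $r^*$ once $2^t>2k\log_2(6\Lambda H)$, and fewer than $k$ further rounds fail. ∎

Theorem 2 also covers MaxOut units, max pooling, skip connections and shared weights. There we let $\theta$ consist of $\mathbf x^0$ and the distinct parameters, and the choice in part (a) allows at most one failure per entry of $\theta$.

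## V. Lower Bounds

We now examine four questions. (1) Can a model conceal its region for many rounds? (2) Is Theorem 1 optimal? (3) Does the number of weights matter? (4) Can the boundedness assumptions be dropped? In this section, all hidden widths are at least 4.

### A. Can a Model Conceal Its Region for Many Rounds?

We construct a random function $h$ of one variable, with $m$ pieces on each side of a central piece.

Fix slopes $a_1=1/2$ and $a_2,\dots,a_m\in[0,1]$ such that consecutive slopes differ. Let $\gamma$ be the minimum of $1/4$ and the numbers $|a_j-a_{j-1}|$ for $j\ge2$. Take **scales** $\delta_1,\dots,\delta_m>0$ with
$$\delta_{j-1}\le\gamma\delta_j/8.\tag{2}$$

Draw $\lambda$ uniformly from $(-1/4,1/4)$. Independently for each $j$, draw two intercepts $b_j^+,b_j^-$ whose absolute values are uniform in $[\delta_j,2\delta_j]$. They are negative for $j=1$, and their sign is opposite to that of $a_j-a_{j-1}$ for $j\ge2$. In the **symmetric version**, $b_j^+=b_j^-$. In the **independent version**, the two are independent.

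On the side $\pm$, put $a_0=\pm\lambda$ and $b_0^\pm=0$, and define the knots
$$s_j^\pm=\frac{b_{j-1}^\pm-b_j^\pm}{a_j-a_{j-1}},\qquad 1\le j\le m.$$
We have $|b_{j-1}^\pm|\le\delta_j/16$ and $\gamma\le|a_j-a_{j-1}|\le1$. It follows that $\delta_j/2\le s_j^\pm\le3\delta_j/\gamma$, and by (2) the knots increase with $j$. With $s_0^\pm=0$ and $s_{m+1}^\pm=\infty$, define
$$h(\pm\tau)=a_j\tau+b_j^\pm\qquad\text{for }s_j^\pm\le\tau\le s_{j+1}^\pm,\quad 0\le j\le m.$$

The function $h$ is continuous and 1-Lipschitz, and $h(t)=\lambda t$ near $0$. For $f(\mathbf x)=h(x_1)$, the instance $\mathbf 0$ is regular, because the other gaps are the nonzero numbers $b_j^\pm$.

**Lemma 4.** *Fix either version, a method with at most $m$ rounds, and $\varepsilon>0$. The scales can be chosen so that the method returns $\nabla f(\mathbf 0)$ with probability at most $\varepsilon$, over $h$ and its own coins.*

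*Proof.* For $1\le j\le m$, let $h^{[j]}$ be obtained from $h$ by extending the $j$-th piece on each side inward up to $0$, while keeping the value $0$ at $0$. This function is determined by $b_j^\pm,\dots,b_m^\pm$. It agrees with $h$ except possibly where
$$0<|t|<3\delta_j/\gamma.\tag{3}$$

Consider a *reference run* in which round $i$ is answered with $h^{[j]}$, where $j=m+1-i$. (If the method is undefined on a transcript, let it stop with output $\mathbf 0$.) The queries of round $i$ depend only on the coins and on the intercepts with indices larger than $j$. Their distribution is therefore fixed once $\delta_m,\dots,\delta_{j+1}$ are fixed.

Choose the scales in the order $\delta_m,\dots,\delta_1$. Round $i$ has finitely many queries, so the probability that one of them has its first coordinate in the range (3) tends to $0$ with $\delta_j$. Take $\delta_j$ so small that this probability is at most $\varepsilon/m$ and (2) holds.

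With probability at least $1-\varepsilon$, all answers of the reference run are true values of $f$, and the real run coincides with it. The output of the reference run is independent of $\lambda$, so its first entry equals $\lambda$ with probability 0. ∎

### B. Is Theorem 1 Optimal?

We show that every deeper neuron, and every pair of first-layer neurons, can supply one scale.

**Theorem 3.** *For every method with at most $M$ rounds and every $\varepsilon>0$, there are a network in $\mathcal W_1\cap\mathcal L_1$ and a regular instance on which the method succeeds with probability at most $\varepsilon$.*

*Proof.* Use the symmetric version with $m=M$, and arrange the slopes in $L$ consecutive blocks. Block 1 consists of $\lfloor n_1/2\rfloor\ge2$ equally spaced slopes from $1/2$ to $1$. For $\ell\ge2$, block $\ell$ consists of the $n_\ell$ slopes
$$0,\ \frac1{n_\ell-1},\ \frac2{n_\ell-1},\ \dots,\ 1.$$
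By Lemma 4 and averaging, it suffices to realize every such $h$ with weights in $[-1,1]$.

Let $h_\ell$ keep the central piece and blocks $1,\dots,\ell$, with its outermost pieces extended to infinity. Thus $h_L=h$. We prove by induction that $h_\ell$ is a constant plus a combination of the outputs of layer $\ell$, with coefficients in $[-1,1]$.

The function $h_1$ is convex, and its slope rises from $-1$ to $1$. Hence
$$h_1(t)=\text{const}-t+\sum_i\kappa_i(t-p_i)_+,$$
with $2\lfloor n_1/2\rfloor$ knots $p_i$ and jumps $\kappa_i>0$. The two innermost jumps sum to 1, and so do all the others. At the other knots, substitute $(t-p_i)_+=(p_i-t)_++(t-p_i)$. This cancels the term $-t$, so the first layer realizes $h_1$.

Now let $\ell\ge2$. The outermost knots of $h_{\ell-1}$ are symmetric, say $\pm s$, and $h_{\ell-1}(t)=|t|+b$ for $|t|\ge s$. On $[-s,s]$ we have $h_{\ell-1}\le s+b$, because the function is affine on the central interval and nondecreasing outward on both sides of it.

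Let $\sigma_1<\dots<\sigma_{n_\ell}$ be the knots of block $\ell$. They all exceed $s$. Put $w_i=\sigma_i+b$ and
$$\psi(w)=w_1-(w_1-w)_++\frac1{n_\ell-1}\sum_{i=2}^{n_\ell}(w-w_i)_+.$$
Then $\psi(w)=w$ for $w\le w_1$, and the successive slopes of $\psi$ beyond $w_1$ are those of block $\ell$. Therefore $h_\ell=\psi\circ h_{\ell-1}$. This uses the $n_\ell$ neurons of layer $\ell$. Their inputs are $\pm(h_{\ell-1}-w_i)$, so their weights lie in $[-1,1]$ by the induction hypothesis. ∎

### C. Does the Number of Weights Matter?

Large weights let a network realize many more scales. We first count the knots that can be placed freely.

**Lemma 5.** *Let $h(t)=at+b+\sum_{i=1}^J\kappa_i(t-p_i)_+$ with all $\kappa_i\ge0$.*
*(a) If $J\le n/4$, $|a|\le1$ and all $\kappa_i\le1$, the architecture realizes $h(x_1)$ with weights in $[-1,1]$.*
*(b) If $J\le E/32$, the architecture realizes $h(x_1)$ with unrestricted weights.*

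*Proof.* Call a function of $t=x_1$ *available* after a layer if it is an affine combination of the outputs of that layer. Reserve three neurons in each layer. Two compute $t_+$ and $(-t)_+$, so $t$ and $|t|$ are always available.

The third neuron is an accumulator, which carries one available function $G$ to the next layer. If $G\ge0$, it takes $G$ as its input. Otherwise, it takes $G+\kappa(1+|t|)$, which is nonnegative for large $\kappa$, and the added term is subtracted afterwards.

(a) There remain $\sum_\ell(n_\ell-3)\ge n/4$ neurons. Let each compute one hinge $(t-p_i)_+$, and let the accumulator carry the weighted sum of the earlier hinges.

(b) We show that layers $\ell$ and $\ell+1$ can add any $qw$ weighted hinges to the accumulated sum, where
$$q=\lfloor(n_\ell-1)/2\rfloor\ge n_\ell/4,\qquad w=n_{\ell+1}-3\ge n_{\ell+1}/4.$$
Pad with zero coefficients if necessary, sort the distinct knots, and split them into $q$ consecutive groups of size $w$. Denote by $p_{ij}$ and $\kappa_{ij}$ the $j$-th knot and coefficient of group $i$.

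Choose disjoint closed intervals $I_1<\dots<I_q$ containing the respective groups in their interiors, with $I_1$ unbounded below and $I_q$ unbounded above. They have $2(q-1)\le n_\ell-3$ finite endpoints. Layer $\ell$ computes the hinges at these endpoints. Every continuous piecewise linear function with knots only at the endpoints is then available.

For $j\le w$, define $\zeta_j(t)=(-1)^i\kappa_{ij}(t-p_{ij})$ on $I_i$, and interpolate linearly between the intervals. Layer $\ell+1$ computes $(\zeta_j)_+$. At the right end of $I_i$ and the left end of $I_{i+1}$, we have $(-1)^i\zeta_j\ge0$. So $(\zeta_j)_+$ is affine between the intervals. Inside $I_i$, its only slope jump is $\kappa_{ij}$, at $p_{ij}$. Consequently,
$$\sum_j(\zeta_j)_+-\sum_{i,j}\kappa_{ij}(t-p_{ij})_+$$
has knots only at the endpoints. It is available after layer $\ell$, and we subtract it in the accumulator. This proves the claim.

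Pair the layers either as $(1,2),(3,4),\dots$ or as $(2,3),(4,5),\dots$. Together the two pairings provide at least $E/16$ hinges, so one of them provides at least $E/32$. ∎

The next theorem holds even when the instance is drawn from a density, which is the setting of [1].

**Theorem 4.** *Let $m\ge1$. Consider $\mathcal L_1$ with $m\le E/64$, or $\mathcal W_1\cap\mathcal L_1$ with $m\le n/8$. For every method with at most $m$ rounds and every $\varepsilon>0$, there are a network in the class and a probability density for $\mathbf x^0$ under which the method succeeds with probability at most $\varepsilon$.*

*Proof.* Use the independent version with increasing slopes. Then $h$ is convex and has $2m$ knots, with jumps at most 1. Draw $\xi\in[0,1]^d$ and $\eta\in[0,1]$ uniformly and independently, and put
$$f(\mathbf x)=h(x_1-\xi_1)+\eta,\qquad \mathbf x^0=\xi.$$
By Lemma 5, $f$ belongs to the class. Regard $\xi$ and $\eta$ as additional coins of a method that queries $h(x_1)$. Lemma 4 gives scales for which the overall success probability is at most $\varepsilon$.

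As a function of $x_1$, $f$ is the maximum of $2m+1$ lines, with slopes $\lambda$ and $\pm a_j$ and intercepts
$$\eta-\lambda\xi_1,\qquad b_j^\pm+\eta\mp a_j\xi_1.$$
For fixed $(\lambda,\xi)$, these intercepts are an invertible affine function of $(\eta,b_1^\pm,\dots,b_m^\pm)$. Hence $\lambda$, the intercepts and $\xi$ have a joint density.

Condition on $\lambda$ and the intercepts, which determine $f$. For almost every value, $\xi$ has a conditional density. For a set of values of positive probability, the conditional success probability is at most $\varepsilon$. Choose a value with both properties. ∎

### D. Can the Boundedness Assumptions Be Dropped?

They cannot. The same argument applies to logistic model trees, the other family of PLMs studied in [1], whose scores may be discontinuous.

**Theorem 5.** *No method with a bounded number of rounds is exact on all networks of the architecture. The same holds for logistic model trees with three leaves and coefficients in $[-1,1]$.*

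*Proof.* Let $\mathbf x^0=\mathbf 0$ and $0<\delta<1$, and draw $\lambda$ uniformly from $(-1/4,1/4)$. Put $f(\mathbf x)=1+\lambda x_1$ for $|x_1|\le\delta$.

For the tree, put $f=0$ elsewhere. For the network, put $f=0$ for $|x_1|\ge2\delta$ and interpolate linearly. The latter function is a combination of four hinges and is nonnegative, so later layers can pass it on unchanged. The gaps of the noncentral pieces are among $-1$ and $1\pm2\lambda\delta$, so $\mathbf x^0$ is regular.

Consider the reference run that answers $1$ if $x_1=0$ and $0$ otherwise. It makes finitely many queries and does not depend on $\delta$ or $\lambda$. It finds $\lambda$ with probability 0. As $\delta\to0$, the real run coincides with it with probability tending to 1. ∎

We can now collect the bounds for the two classes.

**Theorem 6.** *For all $B,\Lambda\ge1$ and all hidden widths at least 4,*
$$R(\mathcal W_B)=\lfloor n_1/2\rfloor+n_2+\dots+n_L+1,$$
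$$\max(E/64,\ n/2)\le R(\mathcal L_\Lambda)\le E+2n+1.$$
*Moreover, $Q(\mathcal W_B)\le2(d+n)+1$ and $Q(\mathcal L_\Lambda)\le2(d+E+2n)+1$, while $Q\ge\max(d,R)$ for both classes.*

*Proof.* The upper bounds follow from Theorem 1 and Corollary 1(a). The lower bounds on $R$ follow from Theorems 3 and 4, since $M+1>n/2$ and an instance with a density is regular with probability 1. Discarding empty rounds shows that $Q\ge R$.

Finally, both classes contain $\mathbf w^\top\mathbf x=(\mathbf w^\top\mathbf x)_+-(-\mathbf w^\top\mathbf x)_+$ for every $\mathbf w\in[-1,1]^d$. Draw $\mathbf w$ uniformly. Given the coins and the answers to fewer than $d$ queries, $\mathbf w$ is uniform on a slice of the cube that almost surely has positive dimension. It is then guessed with probability 0. Hence $Q\ge d$. ∎

## VI. Conclusions

The number of queries needed to interpret a ReLU network exactly can be made independent of the size of the instance's region. The residual of a failed test is an average of gaps, and a network can have gaps at only a limited number of widely separated scales. That number is governed by the neurons when the weights are bounded, and by the weights when only the decision features are bounded.

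Like the guarantee of [1], our guarantees assume exact answers and exact arithmetic. They bound the number of queries and do not bound the number of digits, and we make no claim about floating-point performance. Two questions remain open: the leading constant of $R(\mathcal L_\Lambda)$, and the exact number of rounds on $\mathcal W_B$ when a method need only succeed on almost every instance, for which Theorems 1 and 4 give the order $\Theta(n)$.
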